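# Polylogarithmic Round Complexity of Distributed Swarm Learning on Strongly Convex Scores in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed swarm learning (DSL) adds a particle swarm optimization (PSO) term to local stochastic gradient descent. Each round, the server keeps only the model with the best score on a shared dataset. We prove that the swarm term can reduce the dependence of the round complexity on the learning rate $\alpha$ from $1/\alpha$ to a power of $\log(1/\alpha)$. The score must be smooth and strongly convex, and the swarm coefficients must be drawn independently for each coordinate. The swarm parameters must satisfy a stability condition and an overshoot condition, both of which hold at the standard PSO values. The mini-batch gradients must be Lipschitz and, in every coordinate, bounded by a constant times their noise level. They may otherwise be arbitrarily biased and non-i.i.d. When the noise level is proportional to the distance from the optimum and $\alpha$ is small, DSL moves from distance $R$ to distance $\varepsilon$ in $T=O(\log^d(1/\alpha)\log(R/(\alpha\varepsilon)))$ rounds. This holds with probability $1-\delta$ using $O(\log(T/\delta))$ honest workers, against any number of Byzantine workers. The constants depend on the dimension $d$, and ours grow at least exponentially with it.

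**Index Terms:** Distributed swarm learning, particle swarm optimization, non-i.i.d. data, Byzantine workers, convergence analysis.

## I. Introduction

Federated averaging (FedAvg) collects an update from every worker in every round [1]. Fan, Wang, Huo and Tian [2] proposed a cheaper scheme, CB-DSL. Each worker combines a gradient step with a PSO step [3] and evaluates the result on a shared scoring set. Only the best worker uploads its model, and the server checks the reported score.

The case for this design is that the combination should be faster than gradient descent alone. The analysis in [2] does not settle this. It assumes bounds on the ratios between swarm velocities and gradients along the run, but the dynamics determine these ratios. Controlling them is the central difficulty of PSO theory, because velocities can collapse in some coordinates while the swarm is still far from the optimum [4].

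We analyze the finite, discrete-time swarm without assumptions on its trajectory. The two terms turn out to have complementary roles. Mini-batch noise prevents the spread of the swarm from vanishing in any coordinate. Selection of the best worker then amplifies this spread exponentially wherever it is useful. Our contributions are as follows.

- We bound the number of rounds by a polylogarithm of the inverse learning rate and the inverse accuracy (Theorem 1). The bound requires a smooth strongly convex score, fixed dimension, coordinatewise coefficients, small learning rates and non-degenerate gradient noise. It covers the standard PSO parameters.
- Under these assumptions, a doubly logarithmic number of honest workers suffices. Attackers may be arbitrarily many and may see the full state of every worker.
- We prove two properties of the global-best trajectory that take the place of the velocity assumptions in [2] (Theorem 2).

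Section II reviews earlier work, and Section III defines the algorithm. Sections IV and V state the two theorems, and Section VI concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\odot$ is the coordinatewise product. Workers are indexed by $i$ and coordinates by $k$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the quantities $\kappa,B,\omega,c_1,c_2$ defined below. A subscript, as in $C_j$, marks a further dependence.

## II. Related Work

Much of PSO theory concerns the stability of a particle with fixed attractors. The deterministic and mean-square stability regions are known [5], [6], and almost sure stability is governed by a Lyapunov exponent [7], [8]. Stability does not make the limit a minimizer [9], [10].

Lehre and Witt [10] added noise to the velocity and proved a finite expected hitting time on the one-dimensional sphere function. Schmitt and Wanka [11] established convergence to local optima in one dimension. In higher dimensions they did so for a modified swarm, without a rate. Raß, Schmitt and Wanka [4] explained stagnation through a per-coordinate potential that behaves like velocity times partial derivative. Their argument uses modeling assumptions supported by experiments. We take from them the idea of weighting each coordinate by its partial derivative.

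Other work studies continuous-time or mean-field models of PSO, often with a weighted average in place of the best point [12]–[15]. We keep the discrete update, the uniform coefficients and the exact best points. We know of no published polylogarithmic bound for this dynamics on general strongly convex functions with $d\ge2$, even for the noisy PSO of [10].

## III. Distributed Swarm Learning

### A. Local Updates

Let $f:\mathbb R^d\to\mathbb R$ be the loss on the shared scoring set. There are $U$ honest workers. Worker $i$ holds a model $w_{i,t}$, a velocity $v_{i,t}$ and a personal best $p_{i,t}$. It receives the global best $g_t$ and computes

$$
\begin{aligned}
v_{i,t+1}&=\omega v_{i,t}+a_{i,t}\odot(p_{i,t}-w_{i,t})+b_{i,t}\odot(g_t-w_{i,t})-\alpha\odot h_i(w_{i,t};\xi_{i,t}),\\
w_{i,t+1}&=w_{i,t}+v_{i,t+1}.
\end{aligned}\tag{1}
$$

Here $h_i(w;\xi)$ is the worker's gradient on the mini-batch $\xi$. Each worker draws i.i.d. mini-batches from its own distribution. The entries of $a_{i,t}$ and $b_{i,t}$ are uniform on $[0,c_1]$ and $[0,c_2]$, respectively. All these draws are independent. We set $p_{i,0}=w_{i,0}$, and $p_{i,t+1}$ is whichever of $p_{i,t}$ and $w_{i,t+1}$ has the smaller score.

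This is the update of [2], except that the coefficients are drawn per coordinate, as in classical PSO, whereas [2] writes them as scalars. We allow a learning rate $\alpha_k>0$ for each coordinate and write $\alpha_-$ and $\alpha_+$ for the smallest and largest.

### B. Selection and Byzantine Workers

The server verifies each uploaded score, so an attacker can change the global best only by submitting a model that is at least as good. We therefore allow any global bests with

$$
f(g_{t+1})\le f(g_t),\qquad f(g_t)\le\min_{i\le U}f(w_{i,t}).\tag{2}
$$

The choice of $g_t$ may depend on all honest states up to round $t$, but not on future random draws.

## IV. Convergence Analysis

### A. Assumptions and Definitions

**Assumption 1 (score).** The function $f$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient. Its minimizer is $w^*$. Initially, $\|w_{i,0}-w^*\|\le R$ and $\|v_{i,0}\|\le R$ for every $i$.

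The algorithm only compares scores, so normalizing the convexity constant loses nothing. Fix an accuracy $\varepsilon\in(0,R)$ and let

$$
\mathcal W=\{w:\ \varepsilon^2/2<f(w)-f(w^*)\le\kappa R^2/2\}.
$$

On $\mathcal W$ we have $\varepsilon<\|\nabla f\|\le\kappa R$.

**Assumption 2 (gradients).** Each map $h_i(\cdot\,;\xi)$ is $L$-Lipschitz. There is a function $\sigma>0$ such that, for all $w\in\mathcal W$ and all $i,k$,

$$
\operatorname{Var}h_{i,k}(w;\xi)\ge\sigma(w)^2,\qquad |h_{i,k}(w;\xi)|\le B\sigma(w)\ \text{ almost surely}.
$$

No agreement in direction is required among the local gradients, or between them and $\nabla f$.

**Assumption 3 (swarm parameters).** We have $0<\omega<1$, $c_1>0$ and $c_2>2(1-\omega)$. Moreover, with

$$
A(b)=\begin{pmatrix}1+\omega-b&-\omega\\1&0\end{pmatrix},
$$

the product $M_n$ of $n$ independent copies of $A(a+b)$ satisfies $\lim_n n^{-1}\mathbb E\log\|M_n\|<0$. Here $a$ and $b$ are distributed as in (1).

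For $c_1=c_2$, the last condition follows from the mean-square criterion $c_1+c_2<24(1-\omega^2)/(7-5\omega)$ of [6]. Assumption 3 therefore holds at the standard values $\omega=0.7298$, $c_1=c_2=1.49618$. For the choice $c_1=c_2=1$ of [2], it holds when $0.5<\omega\le0.88$. It excludes the value $\omega=1$ used in the experiments of [2].

Finally, define the following two quantities, which we assume to be finite:

$$
K=\sup_{w\in\mathcal W}\log\frac{\|\nabla f(w)\|}{\alpha_-\sigma(w)},\qquad K_0=K+\log\frac R\varepsilon .
$$

### B. Convergence Bound

**Theorem 1.** *Under Assumptions 1–3 there are constants $\eta,C>0$, depending only on $d,\kappa,B,\omega,c_1,c_2$, with the following property. Suppose that*

$$
\alpha_+^2\,\sigma(w)\le\eta\,\alpha_-\|\nabla f(w)\|,\qquad
\alpha_+L^2\|\nabla f(w)\|\le\eta\,\sigma(w)\qquad\text{for all }w\in\mathcal W.\tag{3}
$$

*Let $\delta\in(0,1)$, $T=\lceil CK_0K^d\rceil$ and $U\ge C\log(T/\delta)$. Then, for every selection rule allowed in Section III-B, with probability at least $1-\delta$,*

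$$
f(g_T)-f(w^*)\le\varepsilon^2/2,\qquad\text{and hence}\qquad\|g_T-w^*\|\le\varepsilon .
$$

*Proof.* See Appendix A. ∎

**Remark 1 (linear convergence).** Let the learning rate be a scalar $\alpha$, and let $L\le B$. Suppose $\sigma(w)$ is within a factor $B$ of $\sigma_0+\|w-w^*\|$, where $\sigma_0\ge0$. Then (3) holds when $\alpha\le c$ and $\varepsilon\ge C\alpha\sigma_0$, and

$$
T=O\!\left(\log^d\frac1\alpha\cdot\log\frac{R}{\alpha\varepsilon}\right).
$$

If $\sigma_0=0$, every accuracy is allowed. An example is least squares with noiseless labels and a full-rank scoring set, where the workers have different, uniformly bounded feature densities on a bounded set. In that case an averaged gradient step multiplies the distance to $w^*$ by at least $1-\alpha L$. FedAvg with one local step and the same learning rate thus needs $\Omega(\alpha^{-1}\log(R/\varepsilon))$ rounds from distance $R$, however many workers it has.

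**Remark 2 (badly scaled models).** The gain is not confined to poorly tuned learning rates. Suppose the case $\sigma_0=0$ of Remark 1 holds in the variables $s\odot w$, where $\max_ks_k=1$ and $\min_ks_k=\chi>0$. In these variables, a scalar rate $\alpha$ becomes $\alpha_k=\alpha s_k^2$. Taking $\alpha=c\chi^2$ satisfies (3) and gives $K=O(\log(2/\chi))$. The round complexity is then polylogarithmic in $1/\chi$. On such quadratics, gradient descent with its best constant rate needs order $\chi^{-2}$ rounds in the worst case.

**Remark 3 (noisy PSO).** Let $h_i$ be uniform on $[-1,1]^d$, independently of $w$. Then (1) is PSO with additive noise of size $\alpha$. For $\alpha\le cR$, it reaches distance $O(\alpha)$ in $O(\log^{d+1}(R/\alpha))$ rounds with probability $0.99$, using $O(\log\log(R/\alpha))$ particles.

**Remark 4 (both mechanisms are needed).** Theorem 1 allows all workers to start at rest at one point. Without the gradient term or attackers, they would then never move.

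Some overshoot is also necessary. Suppose $c_1+c_2\le(1-\sqrt\omega)^2$, and put $z_t=(w_t-\sqrt\omega\,w_{t-1})/(1-\sqrt\omega)$. In each coordinate, $z_{t+1}$ is a convex combination of $z_t,w_t,p_t,g_t$, minus $\alpha h/(1-\sqrt\omega)$. Also, $w_{t+1}$ lies between $w_t$ and $z_{t+1}$. With bounded gradients and no attackers, the swarm therefore travels only $O(\alpha t)$ from a common starting point in $t$ rounds.

## V. Trajectory Analysis of the Global Best

Write $G_t=\nabla f(g_t)$ and $\Delta_t=g_{t+1}-g_t$. Let $\varphi_{t,k}=\alpha_k\sigma(g_t)$ if $g_t\in\mathcal W$, and $\varphi_{t,k}=0$ otherwise. For a small constant $\rho>0$, define the *activity* $e_t$ and its *envelope* $E_t$ by

$$
e_t=\sum_k|G_{t,k}|\big(|\Delta_{t,k}|+\varphi_{t,k}\big),\qquad
E_t=\max\Big\{R^2\mathrm e^{-\rho t},\ \max_{u\ge0}\,e_u\,\mathrm e^{-\rho|t-u|}\Big\}.
$$

The envelope changes by a factor of at most $\mathrm e^{\rho}$ per round. Strong convexity gives

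$$
f(g_t)-f(g_{t+1})+\tfrac12\|\Delta_t\|^2\le e_t\le E_t.\tag{4}
$$

Condition (3) gives $\alpha_+L\le\eta$ and $K\ge\log(1/\eta)$. For $g_t\in\mathcal W$ we also have

$$
\max_k\varphi_{t,k}^2\le\eta E_t,\qquad \mathrm e^{-K}\|G_t\|^2\le E_t\le CR^2.\tag{5}
$$

**Theorem 2.** *Under Assumptions 1–3 there are constants $\rho,C_*>0$ such that, for every $\beta\in(0,1)$, there are $\eta,c_\beta,C_\beta>0$ with the following property. Suppose that (3) holds, and let $T\ge1$. With probability at least $1-C_\beta K_0T\mathrm e^{-c_\beta U}$, either $g_T\notin\mathcal W$ or both statements below hold.*

*(a) For all $t<T$ and all $k$,*

$$
G_{t,k}^2\ge C_\beta E_t\quad\Longrightarrow\quad|G_{t,k}|\big(|\Delta_{t,k}|+\varphi_{t,k}\big)\le\beta E_t .
$$

*(b) For all $0\le s<s'\le T$,*

$$
\sum_{t=s}^{s'-1}E_t\le C_*\big(f(g_s)-f(g_{s'})+E_s+E_{s'}\big).
$$

*Proof.* See Appendix B. ∎

**Remark 5.** Part (a) says that a steep coordinate cannot carry a noticeable share of the activity. If it did, honest workers would amplify that share faster than the envelope can grow. Part (b) says that all activity, including that caused by attackers, is paid for by a decrease in the score.

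## VI. Conclusion

Under Assumptions 1–3 and condition (3), DSL needs only polylogarithmically many rounds in the inverse learning rate, even with non-i.i.d. data and Byzantine workers. The proof uses the variability of the local gradients and not their direction.

The guarantee concerns the shared score, so it does not address overfitting to the scoring set. Its dependence on $d$ makes it a fixed-dimension result. We do not prove convergence for non-convex scores, for scalar coefficients or for $\alpha=0$, and we do not know whether the power $K^d$ is necessary.

## Appendix A: Proof of Theorem 1

Apply Theorem 2 with $\beta=\min\{1/4,\,1/(4dC_*)\}$. We show that (a) and (b) are incompatible with $g_T\in\mathcal W$ when $T=N_0N^d$, for suitable integers $N_0=O(K_0)$ and $N=O(K)$. Theorem 1 then follows from the probability bound in Theorem 2 and the monotonicity of $f(g_t)$.

**Step 1: partial gaps.** For a set $I$ of coordinates with complement $J$, let $\hat w$ minimize $f$ among the points that agree with $w$ on $J$. Put $D_I(w)=f(w)-f(\hat w)$. Assumption 1 gives

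$$
\frac{\|\nabla_If(w)\|^2}{2\kappa}\le D_I(w)\le\frac{\|\nabla_If(w)\|^2}{2},\qquad
\|w-\hat w\|^2\le2D_I(w),\qquad
\|\hat w-\hat w'\|\le\kappa\|w_J-w'_J\|.\tag{6}
$$

By convexity and $\nabla_If(\hat g_t)=0$,

$$
D_I(g_{t+1})\le D_I(g_t)-\big(f(g_t)-f(g_{t+1})\big)+\sum_{k\in J}|\partial_kf(\hat g_t)|\,|\Delta_{t,k}|.\tag{7}
$$

**Step 2: steep coordinates stay steep.** Fix $H\ge2\sqrt{C_\beta}+2\kappa(2\sqrt{2d}+\kappa d)$. Call an interval $W\subseteq[0,T)$ with first time $s$ *$I$-separated* if there is $\theta>0$ with

$$
\sum_{t\in W}E_t\le\theta^2,\qquad |G_{s,k}|\le\theta\ \ (k\in I),\qquad |G_{s,k}|\ge H\theta\ \ (k\in J).
$$

We claim that, throughout such an interval,

$$
D_I(g_t)\le d\theta^2,\qquad |G_{t,k}|\ge H\theta/2\quad(k\in J).\tag{8}
$$

Initially $D_I(g_s)\le d\theta^2/2$. While (8) holds, (a) applies to each $k\in J$, and (6) gives $|\partial_kf(\hat g_t)|\le2|G_{t,k}|$. The last sum in (7) is then at most $2d\beta E_t$. Summing over time preserves the first bound in (8).

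By (a), the $J$-coordinates move by at most $d\theta$ in total. Hence (6) gives $\|g_{t+1}-g_s\|\le(2\sqrt{2d}+\kappa d)\theta$. This preserves the second bound and proves the claim.

Now sum (7), substitute into (b), and use $2d\beta C_*\le1/2$. For $t<t'$ in $W$ we obtain

$$
\sum_{u=t}^{t'-1}E_u\le2C_*\big(D_I(g_t)+E_t+E_{t'}\big).\tag{9}
$$

**Step 3: removing a coordinate from $I$.** Let $\gamma=1/(8dC_*H^{2d})$. Suppose $W$ is $I$-separated and $\max_WE/\min_WE\le\mathrm e^{K'}$, where $K'\ge1$. Split $W$ into $n\ge CK'$ blocks of equal length, and let $S_1,\dots,S_n$ be the sums of $E_t$ over the blocks. We claim that there are $l<l'$ with

$$
\max\{S_l,S_{l'}\}\le\gamma\sum_{l<j<l'}S_j.\tag{10}
$$

Otherwise, start at a block with the smallest sum and move toward the farther end of $W$. Each new block has a sum exceeding $\gamma$ times the total strictly between it and the starting block. These totals grow by a factor $1+\gamma$ per block, yet remain below $\max_jS_j/\gamma$. This is impossible for large $C$.

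Apply (9) with $t,t'$ the first times of blocks $l,l'$. Together with (10), it gives

$$
D_I(g_t)\ge\frac{S_l}{4C_*\gamma}=2dH^{2d}S_l.\tag{11}
$$

In particular, $I$ is nonempty. By (6), some $k_0\in I$ has $|G_{t,k_0}|>H^d\sqrt{S_l}$. By (6) and (8), every $k\in J$ has $|G_{t,k}|\ge|G_{t,k_0}|$.

Among the $d+1$ numbers $\theta'=H^j\sqrt{S_l}$, $0\le j\le d$, there is one for which $(\theta',H\theta')$ contains no $|G_{t,k}|$. With this threshold, block $l$ is $I'$-separated for some $I'\subseteq I\setminus\{k_0\}$.

**Step 4: iteration.** The interval $[0,T)$ is separated with $I=\{1,\dots,d\}$ and $\theta$ large. By (5), Step 3 applies with $N_0=O(K_0)$ blocks.

Let $D=f(g_t)-f(w^*)$ at the start of the selected block. By (4) and (11), the gap stays above $D/2$ on this block. Hence (5) and (11) give $\mathrm e^{-K}D\le E_u\le D$ there. All later applications of Step 3 therefore need only $N=O(K)$ blocks.

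Since $T=N_0N^d$, we can apply Step 3 a total of $d+1$ times. Each application removes a coordinate from $I$, which is a contradiction. ∎

## Appendix B: Proof of Theorem 2

The proof uses the fact that, in a large swarm, any short prescribed sequence of coefficients is nearly realized by some worker. By (2), the global best must do at least as well as that worker.

We use the event $g_T\in\mathcal W$ to derive consequences, but never condition on it. The constant $\eta$ is chosen last. We omit the worker index when possible and set $w_{-1}=w_0-v_0$.

### 1. Two coefficient sequences

A *plan* prescribes a worker's coefficients for $j$ steps, with $a=0$ after the first step. The first step may be left free. Under a plan, each coordinate obeys

$$
x_{u+1}=(1+\omega-b_u)x_u-\omega x_{u-1}+\iota_u\qquad(u\ge1),\tag{12}
$$

where the input $\iota_u$ is $b_ug_u$ plus the gradient term. The personal best does not appear.

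**Lemma 1.** *Let $x_0,x_1=O(1)$ in (12).*

*(i) Damped plan. Let $b_u=\bar b:=(1-\sqrt\omega)^2$, which is less than $c_2$. The weights $\pi_n=\bar b\,n\,\omega^{(n-1)/2}$, $n\ge1$, sum to one, and*

$$
x_j=\sum_{n=1}^{j-1}\pi_n\,\iota_{j-n}/\bar b+O(j\omega^{j/2}).
$$

*(ii) Amplifying plan. There are an integer $m$, a number $\Lambda>1$, a linear form $\ell$, a summable sequence $(\mu_u)$ and an affine function $\psi$ with $\psi(0)>0>\psi(c_2)$ for which the following holds. For every $n$ and $b'\in[0,c_2]$, there is a plan of length $j=(n+2)m+1$ with*

$$
x_j=\psi(b')(-\Lambda)^n\Big(\ell(x_1,x_0)+\sum_{u=1}^{(n+1)m}\mu_u\iota_u\Big)+O\big(1+\max_u|\iota_u|\big).\tag{13}
$$

*Only its last $m$ steps depend on $b'$.*

*(iii) The coefficient of $x_1$ in $\ell$ is nonzero. If $g_0=0$ and the gradient term is absent, some choice of the first step gives $|\ell(x_1,x_0)|\ge c\max\{|x_0|,|v_0|,|p_0|\}$.*

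*Proof.* For (i), the characteristic polynomial has the double root $\sqrt\omega$, so the impulse response is $n\omega^{(n-1)/2}$.

For (ii), note that $A(0)^m$ converges to the projection

$$
\Pi(x,x')=\frac{x-\omega x'}{1-\omega}\,(1,1).
$$

The rank-one matrix $\Pi A(c_2)$ has eigenvector $(1,1)$ with eigenvalue $1-c_2/(1-\omega)<-1$. So, for large $m$, the matrix $P=A(0)^{m-1}A(c_2)$ has an eigenvalue $-\Lambda<-1$ with an eigenvector $z_P$ near $(1,1)$. Its other eigenvalue has modulus less than one.

The plan applies $A(0)^m$, then $P^n$, then $A(0)^{m-1}A(b')$. Let $\ell(z)$ be the coefficient of $z_P$ in $A(0)^mz$ in the eigenbasis of $P$. Let $\psi(b')$ be the first entry of $A(0)^{m-1}A(b')z_P$. Expanding the state and the inputs in this eigenbasis gives (13), with $|\mu_u|\le C\Lambda^{-u/m}$. As $m\to\infty$,

$$
\psi(b')\to1-\frac{b'}{1-\omega},\qquad \ell(x_1,x_0)\to\frac{x_1-\omega x_0}{1-\omega}.
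$$

This gives the required signs for large $m$.

For (iii), we have $x_1-\omega x_0=(1-\omega)x_0+\omega v_0+a(p_0-x_0)-bx_0$. The choices $(a,b)=(0,0),(c_1,0),(0,c_2)$ give three independent linear forms in $(x_0,v_0,p_0)$. The corresponding forms for $\ell$ are also independent when $m$ is large. ∎

From now on we require

$$
2\rho m<\log\Lambda,\qquad4\rho<\log(1/\omega).\tag{14}
$$

Lemma 3 imposes one more upper bound on $\rho$.

### 2. Local units

Fix a time $s$ with $g_s\in\mathcal W$ and a level $Y\ge E_s$. The *units $(s,Y)$* place the origin at $g_s$ and measure coordinate $k$ in multiples of

$$
r_k=\min\{\sqrt Y,\ Y/|G_{s,k}|\}.
$$

The rescaled score $F(z)=(f(g_s+r\odot z)-f(g_s))/Y$ has a $\kappa$-Lipschitz gradient, and

$$
|\partial_kF(0)|\le1,\qquad F(z)\le\nabla F(0)\cdot z+\frac\kappa2\sum_k\frac{r_k^2}{Y}z_k^2.\tag{15}
$$

For a worker at a given time, put

$$
S_k=\max\{|v_k|,|w_k-g_k|,|p_k-g_k|\},\qquad Q=\max_kS_k^2,\qquad y=\max_k|G_k|S_k .
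$$

The worker is *$Y$-calm* if $Q\le Y$ and $y\le Y$. Equivalently, $S_k\le r_k$ for all $k$.

For each prescribed coefficient of a plan, fix an interval of length $\tau$ that contains it and lies in its range. A worker *follows* the plan if its coefficients fall in these intervals. This has a positive probability that does not depend on the prescribed values. The worker's *reference trajectory* uses the exact plan, the actual global bests, and the gradients $h_i(g_s;\xi_{i,u})$ evaluated at $g_s$.

**Lemma 2.** *In the units $(s,Y)$ the following hold.*

*(i) The displacement $g_{s+j}-g_s$ is at most $C\mathrm e^{\rho j}\sqrt{E_s/Y}$, and $F\ge-C\mathrm e^{\rho j}E_s/Y$ at every honest position at time $s+j$.*

*(ii) The reference gradient term in coordinate $k$ is at most $B\varphi_{s,k}/r_k\le B\sqrt{E_s/Y}$. At position $z$, the actual gradient term differs from it by at most $C\sqrt\eta\,\|z\|$.*

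*(iii) A worker that is $Y$-calm at time $s$ stays within $C_j$ of the origin for $j$ steps. If it follows a plan, it stays within $C_j(\tau+\sqrt\eta)$ of its reference trajectory.*

*Proof.* For $u=s+l$, (4) gives $\|\Delta_u\|^2\le2E_s\mathrm e^{\rho l}$. Therefore

$$
|G_{s,k}\Delta_{u,k}|\le e_u+\kappa\|g_u-g_s\|\,\|\Delta_u\|\le CE_s\mathrm e^{\rho l}.
$$

Summing over $l$ bounds the displacement. The bound on $F$ follows from (2) and (4).

The first claim in (ii) follows from (5) and $|G_{s,k}|\varphi_{s,k}\le E_s$. The difference between the gradient terms is at most $\alpha_kL\|z\|\max\{1,|G_{s,k}|/\sqrt Y\}$. Here $\alpha_kL\le\eta$. Since $Y\ge|G_{s,k}|\varphi_{s,k}$, condition (3) also gives

$$
\frac{(\alpha_kL\,G_{s,k})^2}{Y}\le\frac{\alpha_kL^2|G_{s,k}|}{\sigma(g_s)}\le\eta .
$$

Part (iii) follows by induction in (1). The personal best remains bounded because it is either its value at time $s$ or a later position. ∎

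### 3. Half of the workers are calm

**Lemma 3.** *If $\rho$ is small enough, there is $C_1\ge1$ with the following property. For each $t$, outside an event of probability $CK_0\mathrm e^{-cU}$, if $g_t\in\mathcal W$ then at least $U/2$ workers are $C_1E_t$-calm at time $t$.*

*Proof.* By (5), we may take a union bound over $O(K_0)$ powers of two $Y_t$ and suppose that $Y_t/2<E_t\le Y_t$. For $u\le t$, the deterministic numbers $Y_u=Y_t\mathrm e^{\rho(t-u)}$ then satisfy $Y_u\ge E_u$.

Let $\zeta\in(0,1)$ be small and $H$ large. Call a worker *exposed* at time $u\le t$ if $y\ge\zeta Q$ and $y\ge HY_u$.

*Few workers are ever exposed.* At a worker's first exposure time $u$, use the units $(u,Y)$ with $Y=y/\zeta$. The worker is $Y$-calm. A coordinate $k$ attaining $y$ has $S_k/r_k\ge\zeta$ and $|\partial_kF(0)|\ge\zeta$. By (15), a point $z^*$ on the $k$-th axis at distance $\zeta/\kappa$ from the origin has $F(z^*)\le-\zeta^2/(2\kappa)$.

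Use the amplifying plan in coordinate $k$, with the first step from Lemma 1(iii), and the damped plan elsewhere. First suppose that all inputs vanish. For large $n$, depending on $\zeta$, the intermediate value theorem gives a $b'$ for which coordinate $k$ ends at $z_k^*$. The other coordinates end as close to zero as we wish.

By Lemma 2, the inputs and coefficient errors move the endpoint by at most $C_j(H^{-1/2}+\tau+\sqrt\eta)$. For large $H$ and small $\tau,\eta$, a worker following this plan therefore reaches $F\le-\zeta^2/(4\kappa)$. This contradicts Lemma 2(i), since $E_u/Y\le1/H$. So no exposed worker follows its plan.

Let $q$ be the probability of following such a plan. Give each worker a martingale that equals one until its first exposure. Afterward, it equals the conditional probability of not following the plan, divided by $1-q$. In each round these martingales have conditionally independent increments, so their product is a martingale with mean one. By Markov's inequality, the probability that at least $U/4$ workers are exposed and none follows its plan is at most $(1-q)^{U/4}$.

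*Workers that are never exposed contract.* Let $\Gamma=f(p)-f(g)\ge0$. For a worker that is never exposed, at every time $u\le t$,

$$
y\le\zeta Q+HY_u,\qquad\tfrac12\|p-g\|^2\le\Gamma+dy.\tag{16}
$$

The second inequality is strong convexity.

By Assumption 3, $\mathbb E\log\|M_n\|<0$ for some $n$. Hence some $\theta\in(0,1/2]$ has $\mathbb E\|M_n\|^{2\theta}<1$. By submultiplicativity, this moment then decays geometrically in $n$.

Consider a block of $l$ steps starting at $u$, and mark values at its end with primes. Within the block, $g$ moves by at most $l\sqrt{2Y_u}$, and $\Gamma$ increases by at most $lY_u$. Also, the running value of $Q$ is at most $C_l(Q+Y_u)$.

Unroll (1) around $g_u$, with matrices $A(a+b)$ and inputs $a(p-g_u)+b(g-g_u)-\alpha h$. Bounding $p-g$ by (16) and taking $\eta\le\zeta$ gives

$$
Q'\le VQ+V'\Gamma+C_lHY_u,
$$

where

$$
V=C\max_k\|M_k(0,l)\|^2+C_l\zeta,\qquad V'=C\Big(1+\sum_{n=1}^{l}\max_k\|M_k(n,l)\|\Big)^2 .
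$$

Here $M_k(n,l)$ is the matrix product for coordinate $k$ over the last $l-n$ steps of the block. These constants do not depend on $\rho$. By the geometric decay, $\mathbb EV'^{\,\theta}\le C_2$ with $C_2$ independent of $l$.

Let $I$ be the indicator that the worker follows the damped plan in every coordinate during the block. If $I=1$, then

$$
\|w'-g'\|\le\big(Cl\omega^{l/2}+C_l(\tau+\eta)\big)\sqrt Q+C_l\sqrt{Y_u}.
$$

In all cases, $\Gamma'\le dy'+\frac\kappa2\|w'-g'\|^2$. Choose $l$ large and then $\zeta,\tau$ small. Using (16), we obtain $\mathbb EV^\theta\le1/4$ and, entrywise,

$$
\begin{pmatrix}Q'^{\,\theta}\\ \Gamma'^{\,\theta}\end{pmatrix}
\le
\begin{pmatrix}V^\theta&V'^{\,\theta}\\ I/(2C_2)&1-I\end{pmatrix}
\begin{pmatrix}Q^\theta\\ \Gamma^\theta\end{pmatrix}
+(C_lHY_u)^\theta\begin{pmatrix}1\\1\end{pmatrix}.\tag{17}
$$

The matrix depends only on the worker's own coefficients in the block. With $q'=\mathbb EI>0$, its mean is entrywise at most

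$$
\begin{pmatrix}1/4&C_2\\ q'/(2C_2)&1-q'\end{pmatrix}.
$$

This matrix has spectral radius $\varrho<1$, because $\frac34q'>\frac12q'$. Now fix $\rho$ satisfying (14) and $\varrho\,\mathrm e^{\rho l\theta}<1$, and then fix $H$ as required above.

Iterate (17) from the time $u_0\in[0,l)$ congruent to $t$ modulo $l$. At that time $Q,\Gamma\le CY_{u_0}$, since $Y_0\ge R^2$. At time $t$ we obtain $Q^\theta\le Z_iY_t^\theta$, where $Z_i$ depends only on the coefficients of worker $i$ and $\mathbb EZ_i\le C$.

The $Z_i$ are independent. By the inequalities of Markov and Hoeffding, at least $3U/4$ of them are at most $8C$, except with probability $\mathrm e^{-cU}$. Removing the exposed workers and applying (16) proves the lemma. ∎

### 4. Spread in a steep coordinate is amplified

Define a worker's *spread* in coordinate $k$ as $s_k=\max\{|p_k-w_k|,|g_k-w_k|\}$.

**Lemma 4.** *For each $\beta\in(0,1)$ there are $C'_\beta,c_\beta>0$ such that the following holds when $\eta$ is small. Fix $s,k,Y$. With probability at least $1-4\mathrm e^{-c_\beta U}$, these conditions do not all hold:*

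1. *$g_s\in\mathcal W$ and $E_s\le Y$;*
2. *$G_{s,k}^2\ge C'_\beta Y$;*
3. *at time $s$, at least $\beta U$ workers are $Y$-calm and have $s_k+\varphi_{s,k}\ge\beta r_k$.*

*Proof.* The workers in condition 3 are determined at time $s$. Use the units $(s,Y)$, in which $|\partial_kF(0)|=1$. Leave the first step free. Then use the amplifying plan in coordinate $k$, with $b'\in\{0,c_2\}$, and the damped plan elsewhere.

By Lemmas 1 and 2, the reference endpoint of worker $i$ in coordinate $k$ is

$$
\psi(b')(-\Lambda)^n(X_i+X_g)+O(\mathrm e^{\rho j}),
$$

and its other coordinates are $O(\mathrm e^{\rho j})$. The term $X_g$ collects the inputs from the global bests. Attackers may influence it, but it is the same for all workers and both values of $b'$.

The term $X_i$ depends only on the state at time $s$ and on the worker's first-step coefficients and mini-batches. Given that state, it is a sum of independent terms. Since $(\mu_u)$ is summable, $|X_i|\le C$ uniformly in $n$. The first step alone contributes variance at least $c(s_k^2+\varphi_{s,k}^2)/r_k^2\ge c\beta^2$.

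Let $m_i$ be the conditional mean of $X_i$. The positive and negative parts of $X_i-m_i$ each have mean at least $c\beta^2$. Hence there is $\nu>0$, independent of $n$, such that each of the events $X_i\ge m_i+\nu$ and $X_i\le m_i-\nu$ has probability at least $\nu$.

Let $m^*$ be a median of the $m_i$. Consider the following four events, two for each value of $b'$:

- some worker with $m_i\ge m^*$ follows the plan and has $X_i\ge m^*+\nu$;
- some worker with $m_i\le m^*$ follows the plan and has $X_i\le m^*-\nu$.

The trials are independent across workers, and following the plan is independent of $X_i$. So all four events occur, except with probability $4\mathrm e^{-c_\beta U}$.

If $m^*+X_g\ge0$, use the workers from the first pair of events, and otherwise those from the second. Then $X_i+X_g$ has a known sign and modulus at least $\nu$. Choose $b'$ so that the leading term of the endpoint points downhill. By (15) and Lemma 2(iii), the corresponding worker reaches

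$$
F\le-c\nu\Lambda^n+C\mathrm e^{2\rho j}+C_j\big(1/C'_\beta+\tau+\sqrt\eta\big).
$$

By (14), we can choose $n$ so that the first term dominates $C\mathrm e^{2\rho j}$. Then choose $C'_\beta$ large and $\tau,\eta$ small. The result contradicts Lemma 2(i). ∎

Below we use Lemma 4 for finitely many values of $\beta$, for all $k$ and $s\le T$, and for $O(K_0)$ dyadic levels $Y$. We also use Lemma 3 for all $t\le T$. A union bound gives a failure probability of the form stated in Theorem 2.

### 5. Proof of part (a)

Suppose that $G_{t,k}^2\ge C_\beta E_t$ and that the conclusion of (a) fails.

If $|G_{t,k}|\varphi_{t,k}>\beta E_t/2$, take a dyadic $Y\in[C_1E_t,2C_1E_t]$. Then $\varphi_{t,k}\ge c\beta r_k$, and Lemmas 3 and 4 contradict each other when $C_\beta$ is large.

Otherwise $|G_{t,k}\Delta_{t,k}|>\beta E_t/2$. Put $s=t-j$, where $j$ will depend only on $\beta$. For large $C_\beta$ we have $t\ge j$, because $E_t\ge R^2\mathrm e^{-\rho t}$ and $\|G_t\|\le\kappa R$. By (4), large $C_\beta$ also keeps $|G_{u,k}|$ within a factor two of $|G_{t,k}|$ for $s\le u\le t+1$.

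Use the units $(s,Y)$ with $Y=C_1E_s$. Then

$$
|\Delta_{t,k}|/r_k\ge\beta_1:=c\beta\,\mathrm e^{-\rho j}.
$$

By (14), we can fix $j$ with $\omega^j\le\beta_1/4$.

Every worker satisfies $|\Delta_{t,k}|\le s_k(t)+s_k(t+1)+|v_{t+1,k}|$. If the worker is $Y$-calm at time $s$, unrolling its velocity and applying Lemma 2 gives

$$
\beta_1\le\omega^j+\frac{C}{r_k}\Big(\varphi_{s,k}+\max_{s\le u\le t+1}s_k(u)\Big)+C_j\sqrt\eta .
$$

For small $\eta$, each such worker thus has a time $u\in[s,t+1]$ with $s_k(u)+\varphi_{u,k}\ge c\beta_1r_k$. By Lemma 3, at least $U/(2j+4)$ workers share the same $u$.

At that time, these workers are $C_jY$-calm and $E_u\le C_jY$. Passing to a dyadic level of this size changes $r_k$ by a bounded factor. Lemma 4, applied with a smaller parameter, now gives a contradiction for large $C_\beta$. ∎

### 6. Proof of part (b)

Call $t$ a *peak* if $e_t=E_t$. At a peak $t<T$, part (a) with $\beta=1/(2d)$ gives

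$$
E_t\le\tfrac12E_t+C\sqrt{E_t}\sum_k\big(|\Delta_{t,k}|+\varphi_{t,k}\big).
$$

By (5), for small $\eta$ this implies

$$
\|\Delta_t\|^2\ge cE_t.\tag{18}
$$

Let $j$ be a large constant, suppose $t\ge j$, and put $s=t-j$. Take a dyadic $Y\in[C_1E_s,2C_1E_s]$. For fixed $s$ and $Y$, the $Y$-calm workers are determined at time $s$. If there are at least $U/2$ of them, then one follows the damped plan until time $t+2$, except with probability $\mathrm e^{-cU}$. We add these events to the union bound.

By Lemma 1(i), this worker ends near a convex combination $\bar g$ of $g_s,\dots,g_{t+1}$. The combination gives weight $\pi_1$ to $g_{t+1}$ and weight $\pi_2$ to $g_t$. Strong convexity and (18) yield

$$
f(\bar g)\le f(g_s)-\tfrac12\pi_1\pi_2\|\Delta_t\|^2\le f(g_s)-c'E_t,
$$

where $c'>0$ does not depend on $j$.

In the units $(s,Y)$, the gradient of $F$ near $\bar g$ is $O(\mathrm e^{\rho j})$. Also $Y\le C\mathrm e^{\rho j}E_t$. Lemmas 1 and 2 therefore give

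$$
f(w_{t+2})-f(\bar g)\le C\mathrm e^{2\rho j}E_t\Big(j\omega^{j/2}+\max_k\frac{\varphi_{s,k}}{r_k}+C_j(\tau+\sqrt\eta)\Big).
$$

By (5) and part (a) at time $s$ with a parameter $\beta'$,

$$
\varphi_{s,k}/r_k\le\beta'+\sqrt{\eta}+\sqrt{C_{\beta'}\eta}.
$$

Choose $j$ large using (14), then $\beta'$ and $\tau$ small, and finally $\eta$ small. The error is then at most $c'E_t/2$. By (2), every peak $t\in[j,T)$ satisfies

$$
E_t\le C\big(f(g_{t-j})-f(g_{t+2})\big).\tag{19}
$$

Finally, consider any interval $[s,s')\subseteq[0,T)$. If the maximum defining $E_t$ is attained at a time $u$, then $u$ is a peak. If this peak lies outside the interval, or if the maximum is the initial term, then $E_t\le E_s\mathrm e^{-\rho(t-s)}+E_{s'}\mathrm e^{-\rho(s'-t)}$. Summing geometric series gives

$$
\sum_{t=s}^{s'-1}E_t\le C\Big(E_s+E_{s'}+\sum_{\text{peaks }u\in[s,s')}E_u\Big).
$$

Peaks within $j+2$ rounds of an endpoint contribute $O(E_s+E_{s'})$. For the remaining peaks, (19) counts each one-round decrease of the score at most $j+2$ times. This proves (b).

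Only two fixed instances of (a) were used, so $C_*$ does not depend on the parameter $\beta$ in Theorem 2. ∎
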